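# Hyperbolicity Decides Quantitative Safety Verification of DNN-Controlled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural barrier certificates (NBCs) bound, from both sides, the probability that a system controlled by a deep neural network (DNN) stays safe forever under sensor noise. Existing theory does not say when the two bounds can be made to meet. In this paper, we answer this question for linear plants with uniform sensor noise. If the plant has no eigenvalue on the unit circle, then for every Lipschitz controller, machine-checkable NBCs attain any accuracy, up to any prescribed safety margin. This holds at all but finitely many noise radii above any positive level. If the plant has such an eigenvalue, then a fixed number of fully actuated copies of it can simulate a universal machine with high probability, under a ReLU controller and at every radius of a prescribed interval. In particular, for eleven scalar integrators in a box, no algorithm distinguishes safety probability 0.99 from 0.01, however large the sensor noise is.

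## 1 Introduction

A DNN controller sees its plant through imperfect sensors, so its safety is often a matter of probability. Zhi, Wang, Liu, Ong and Zhang [24] model this by adding random noise to the controller's input while the plant itself evolves exactly. They train two NBCs, which bound the infinite-horizon safety probability from below and from above. Their procedure may time out or return a wide interval, and they leave open what governs the tightness of the bounds.

Known converse theorems do not settle this. For safety, they provide certificates that are merely measurable [1,20], which need not be learnable or checkable. More regular certificates are known for reach-avoid properties [21,22], where success is witnessed in finite time. Staying safe forever has no such witness.

There is reason to expect a positive answer. Undecidability proofs for neural control loops [18] read the state exactly, and noise on the state of a compact system is known to destroy computational power [6,7,13]. Under sensor noise the controller never reads anything exactly, and it has no memory of its own. We show that the expectation is correct for *hyperbolic* plants, those with no eigenvalue of modulus one, and that it fails for copies of every other plant.

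**Contributions.**

1. For hyperbolic plants, stable or unstable, we prove that NBCs are complete up to a margin outside finitely many noise radii. The number of exceptions is bounded independently of the controller and of the accuracy (Section 4).
2. For copies of any non-hyperbolic plant, we prove that the safety probability cannot be approximated at any radius of a given interval. No checkable kind of certificate can be complete (Section 5).
3. Together, these results give a spectral dichotomy for quantitative verification (Theorem 1).

All proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and $[x]=\min(1,\max(0,x))$.

### 2.1 DNN-Controlled Systems

We use the model of [24] with a linear plant:
$$s_{t+1}=f(s_t,\delta_t):=As_t+\pi(s_t+\delta_t).\tag{1}$$
The noises $\delta_t$ are independent and uniform on $W_r=[-r,r]^n$. The policy $\pi:\mathbb R^n\to\mathbb R^n$ is Lipschitz. An input matrix or an actuator saturation can be absorbed into $\pi$.

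**Safety probabilities.** The safe region is a compact polytope $X$. For a margin $\eta\ge0$, let $X^\eta$ be the set of points whose closed $\eta$-ball lies in $X$. The initial state is uniform on a box $S_0\subseteq X^\eta$ with nonempty interior. Put
$$p^\eta=\mathbb P[s_t\in X^\eta\text{ for all }t\ge0],\qquad p=p^0 .$$
Thus $p$ is a system-level safety probability, of the kind reported in the experiments of [24].

**Assumptions.** In algorithmic statements, $\pi$ is a ReLU network, $r$ is rational, and all other data are real algebraic numbers.

### 2.2 Neural Barrier Certificates

Let $S$ be a box whose interior contains $X$ and $f(X\times W_r)$. Write $Ph(s)=\mathbb E\,h(f(s,\delta))$.

**Definition 1 (Strict Certificates).** A continuous $h:S\to\mathbb R$ is a *lower certificate* if

- **(L1)** $h>1$ on the closure of $S\setminus X$, and
- **(L2)** for each $s\in X$, either $P[h](s)<h(s)$, or $h(f(s,\delta))<0$ for all $\delta\in W_r$.

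It is an *upper certificate* if, for some rational $\gamma\in(0,1)$,

- **(U)** $h(s)<\gamma P[h](s)$ for each $s\in X$.

Its *value* is $1-\mathbb E\,[h](s_0)$. It is an NBC if $h$ is a ReLU network with rational weights.

**Proposition 1 (Soundness and Validation).** The value of a lower certificate is at most $p$, and the value of an upper certificate is at least $p$. Both notions are preserved by small uniform perturbations of $h$. For NBCs, both are semi-decidable.

*Remark 1.* The function $B=[h]$ satisfies the martingale conditions of Theorems 2 and 3 of [24], respectively. Theorem 3 there also asks for $B\le\epsilon'$ on the unsafe set and $B\ge\epsilon>\epsilon'$ on $S_0$. We omit these two conditions. Its proof does not use them, and they cannot both hold, since the first and the submartingale condition give $\sup B\le\max(\epsilon',\gamma\sup B)$.

## 3 Verification Problem and Main Result

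### 3.1 Problem Statement

**Definition 2 (Quantitative Verification).** Given a system (1) and rationals $\eta,\varepsilon>0$, output a rational $q$ with
$$p^\eta-\varepsilon\le q\le p .$$
A procedure is *sound* if its output is correct whenever it terminates.

The margin excuses the verifier from classifying trajectories that graze the boundary of $X$. An *instance* consists of all the data except $r$.

### 3.2 Overview of the Dichotomy

**Theorem 1 (Dichotomy).** Let $A_0$ be a real algebraic square matrix and let $0<r_1<r_2$ be rational. Consider the instances in which $A$ is a direct sum of copies of $A_0$. The following are equivalent.

1. $A_0$ is hyperbolic.
2. Some sound procedure terminates, on every instance, for all but finitely many rational $r\in[r_1,r_2]$.
3. Some sound procedure terminates, on every instance with $\eta=1$ and $\varepsilon=1/2$, for at least one rational $r\in[r_1,r_2]$.

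When they hold, a search for two NBCs is such a procedure.

## 4 Quantitative Safety Verification of Hyperbolic Plants

**Theorem 2 (Safe Trajectories Are Trapped).** Let $A$ be hyperbolic and $\eta,r_1>0$. There is a set $\mathcal E$ of at most
$$\left\lceil C_A\operatorname{diam}(X)/\min(r_1,\eta)\right\rceil^n$$
radii, with $C_A$ depending only on $A$, that has the following property. For every $r\ge r_1$ outside $\mathcal E$, there are $K\subseteq X^{\eta/4}$ and $\kappa>0$ such that:

- (a) for $s\in K$ and $\delta\in W_r$, the closed $\kappa$-ball around $f(s,\delta)$ lies in $K$;
- (b) almost every trajectory that stays in $X^\eta$ forever enters $K$.

*Intuition.* If we shift the states along a solution of $d_{t+1}=Ad_t$ and shift the noise by $-d_t$, the controller notices nothing. Shifts that decay into the past show that safe trajectories accumulate on surely safe discs of fixed size in the unstable directions. Shifts that decay into the future let a trajectory merge with a nearby disc. Each small region of $X$ then contributes only one critical radius.

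**Theorem 3 (Completeness of NBCs).** In the setting of Theorem 2, let $r\ge r_1$ lie outside $\mathcal E$ and let $\varepsilon>0$. There are a lower NBC and an upper NBC whose values $l$ and $u$ satisfy
$$p^\eta-\varepsilon\le l\le p\le u\le p+\varepsilon .$$

*Intuition.* The lower NBC is qualitative on $K$, where it uses the second alternative of (L2). Elsewhere it is quantitative, and records the discounted probability of reaching $K$.

*Remark 2.* Exceptional radii do occur. Take $A=0$, $\pi(o)=2\max(o-1,0)$, $X=[-2,2]$ and $S_0=[-1,0]$. Then $p^1=1$ at $r=1$, whereas $p=0$ for every $r>1$. Strict certificates survive a small change of $r$, so no lower certificate has positive value at $r=1$.

## 5 Quantitative Safety Verification of Non-Hyperbolic Plants

Fix a two-counter machine $\mathcal M$ for which halting from counter values $(m,0)$ is undecidable [14].

**Theorem 4 (Universality under Sensor Noise).** Let the real algebraic matrix $A_0$ have an eigenvalue $\lambda$ with $|\lambda|=1$, and let $0<r_1<r_2$. There are an integer $N$, sets $X$ and $S_0$, and a ReLU architecture for the plant $A=A_0^{\oplus N}$, with the following property. From $m\in\mathbb N$ and a rational $\varepsilon>0$ one can compute weights such that, for every $r\in[r_1,r_2]$ and every $s_0\in S_0$:

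- if $\mathcal M$ halts on $m$, the trajectory leaves $X$ with probability at least $1-\varepsilon$;
- otherwise, it stays in $X^1$ forever with probability at least $1-\varepsilon$.

If $\lambda$ is a root of unity, $N=11$ suffices. For $A_0=(1)$, the weights are rational and $X$ is a box.

**Corollary 1 (No Complete Certificates).** Take any sound proof system with algorithmically checkable proofs, rationals $0<r_1<r_2$, and a rational $\varepsilon\in(0,1/2)$. Some ReLU-controlled system $s_{t+1}=s_t+\pi(s_t+\delta_t)$ in $\mathbb R^{11}$ has $p^1\ge1-\varepsilon$ for all $r\in[r_1,r_2]$, yet "$p>\varepsilon$" is provable at no rational $r$ in that interval.

This covers validated NBCs of any size and their $k$-inductive variants.

*Intuition.* An integrator retains a real number exactly, although the controller cannot read it. If that number is just close enough to a ReLU threshold, the noise occasionally produces a tiny output. A second integrator that sums these outputs drifts at an almost deterministic *velocity*. Velocities can be compared by racing, and a prescribed velocity can be obtained by random trial and error. We store counters as ratios of velocities and make all velocities shrink geometrically. The races then become so reliable that the error probabilities of an infinite computation have a small sum.

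### 5.1 Cells and Velocities

Let $A_0$ be $d\times d$. Put $\mathbb F=\mathbb R$ if $\lambda=\pm1$, and $\mathbb F=\mathbb C\cong\mathbb R^2$ otherwise. Write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, and let $\operatorname{clip}_h$ truncate each real coordinate to $[-h,h]$. Put $k=1$ if $\lambda$ is a root of unity. Otherwise take an integer $k\ge\kappa_0+2$, with $\kappa_0$ from Fact 2 of Appendix A. Put $\alpha=1/(2kd+4)$.

A *cell* consists of $k$ copies of the plant, with matrix $A_c=A_0^{\oplus k}$. Summing a left eigenvector over the copies gives a real-linear map $\Pi:\mathbb R^{kd}\to\mathbb F$ with $\Pi A_c=\lambda\Pi$. It is onto already on each copy, because its image there is a nonzero real subspace invariant under $\lambda$. Scale $\Pi$ so that the cell's noise $\xi=\Pi\delta$ has $|\xi|\le1/100$ for $r\le r_2$. Fix a right inverse $\Pi^+$, and a rational $\xi_*>0$ such that $\xi$ can take every value of modulus at most $\xi_*$ when $r=r_1$.

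A cell in state $s$ has *value* $Q=\Pi s$ and *reading* $\hat Q=Q+\xi$. The controller *commands* $b\in\mathbb F$ by outputting $-A_c(s+\delta)+\Pi^+b$. The next state and value are
$$s'=\Pi^+b-A_c\delta,\qquad Q'=b-\lambda\xi.\tag{2}$$
So the next reading is within $1/50$ of $b$. Moreover, the command $\lambda(\hat Q+e)$ gives exactly $Q'=\lambda(Q+e)$. When $e=0$ we say that the cell is *held*.

The *signal* of a cell is $g=\operatorname{dz}(\operatorname{Re}\hat Q)$, where $\operatorname{dz}(x)=x-\operatorname{clip}_2(x)$. Let $\mathbb G$ be the closed group generated by $\lambda$, with its Haar probability measure. Define
$$\varphi(x)=\mathbb E\operatorname{dz}(x+\operatorname{Re}\xi),\qquad v(Q)=\int_{\mathbb G}\bar\omega\,\varphi(\operatorname{Re}\omega Q)\,d\omega .$$
The *velocity* of a cell at time $t$ is $v(\lambda^{-t}Q_t)$. It is constant while the cell is held. For $\lambda=1$ it is the mean signal.

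### 5.2 Race Programs

**Definition 3 (Race Programs).** A race program is a finite directed multigraph with a sink HALT. Every other vertex has two outgoing edges, $+$ and $-$. It carries two linear forms in five registers, a *clock* $T$ and a form $L$, with rational coefficients in $[-10,10]$. The vertex is either a *test* or an *assignment* $j:\approx F$. For an assignment, $L$ is the *target* register $j$ minus the form $F$, neither $F$ nor $T$ involves $j$, and the edge $-$ is a loop.

We write $T(g)$ and $T(v)$ for $T$ evaluated on the registers' signals and velocities, and likewise for other forms. At HALT we put $T=L=0$.

### 5.3 The Controller

We use eleven cells: five *registers*, two *accumulators* $y,z$, one *die*, and three cells for a *token*.

Embed the program as a rational polyhedron $\Gamma\subset\mathbb R^3$, with each edge parametrized piecewise linearly by $\ell\in[0,12]$. Make the first coordinate of HALT larger than that of every point on an edge not entering HALT. The *position* of the token is obtained by retracting the real parts of its three readings onto $\Gamma$ (Fact 3). Enlarge the embedding so that, after any point of $\Gamma$ is commanded, the next position is within path distance $1/4$ of it, measured in $\ell$.

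Let $\sigma$ be the function of the position that is $1$ for $\ell\in[7,9]$, is $0$ for $\ell\notin(6,10)$, and is linear in between. Put $H=10^6$.

**Die.** Command $0$, and put $D=(100/\xi_*)\hat Q$. By (2), $D_t=(100/\xi_*)(\xi_t-\lambda\xi_{t-1})$ for $t\ge1$.

**Registers.** Hold them, with one exception. On an edge entering an assignment, command its target to
$$\lambda\hat Q+\operatorname{clip}_{100\sigma}\big(\operatorname{clip}_{10}(D)-\lambda\hat Q\big).$$

**Accumulators.** Let $T,L$ belong to the tail of the current edge if $\ell\le8$, and to its head otherwise. Command $y$ to
$$\lambda\big(\operatorname{clip}_{2H(1-\sigma)}(\hat y)+\operatorname{clip}_{10^4(1-\sigma)}(T(g))\big),$$
and command $z$ likewise, using $\hat z$ and $L$.

**Token.** If $3\le\ell\le11$, command the point $\ell+1$ of the same edge. If $\ell\ge11$ on an edge entering HALT, command HALT.

Every remaining position lies in the *hub* of a vertex, which consists of $\ell\ge11$ on its incoming edges and $\ell\le3$ on its outgoing edges. The *core* of the hub consists of $\ell\ge11.5$ and $\ell\le2$, respectively. Use the signed coordinate $\tau=\pm\ell$ on the outgoing edge $\pm$, and $\tau=0$ on incoming edges. Put
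$$Y=4\big[\max(\|\hat y\|-H,\ \tau-1)\big],\qquad Z=4\big[\max(\|\hat z\|-H,\ -\tau-1)\big],$$
$$\iota=Y-Z+\operatorname{clip}_{\min(Y,Z)}(\operatorname{Re}D).$$
Command the point of the outgoing edges whose signed coordinate is $\iota$ truncated to an interval $J$. On the core, $J=[-4,4]$. Outside the core its endpoints move linearly, so that $J=\{4\}$ at $\tau=3$, $J=\{-4\}$ at $\tau=-3$, and $J=\{0\}$ at $\ell=11$.

These rules agree wherever their domains meet. They define a continuous piecewise linear function of the readings and of the numbers $T(g),L(g)$. By Fact 4, on any bounded range of readings the controller is a ReLU network in which the program's coefficients occur as weights. For a fixed graph, its architecture and a bound on its Lipschitz constant do not depend on those coefficients.

The box $S_0$ is chosen so that every cell starts within $1/100$ of a nominal value. The token is nominally at $\ell=4$ on the loop of the first assignment. One register, called $\mathsf x$, is nominally $10$, and the other cells are nominally $0$.

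### 5.4 Executing Race Programs

After the token has traversed an edge, a *visit* to the head of that edge begins at the first position in its core. The visit ends at the first later position with $|\tau|\ge3$, which determines the *exit*, $+$ or $-$.

A vertex is *$a$-scaled* for the current velocities if $|T(v)|\ge a^{1+\alpha}$ and every term of $T(v)$ and $L(v)$, except that of the target, has modulus at most $a$. The next two lemmas hold for all $a$ below a constant $a_*>0$, conditionally on the past.

**Lemma 1 (Races).** A visit to an $a$-scaled vertex ends almost surely. Except with probability $C\exp(-ca^{-\alpha})\le a$, the exit is $+$ if $|T(v)|\ge4|L(v)|$, and it is $-$ if $|L(v)|\ge4|T(v)|$.

**Lemma 2 (Assignments).** Let the token set out along an edge entering an $a$-scaled assignment $j:\approx F$. Except with probability $a$, it eventually takes the exit $+$ with $|v_j-F(v)|\le4|T(v)|$, the other velocities being unchanged.

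Here and in Appendix C, the positive constants $a_*,c,C$ depend only on $A_0$, $r_1$, $r_2$ and the graph.

## 6 Related Work

**Barrier Certificates for Stochastic Systems.** Supermartingale barriers for safety were developed in [16], and our model and certificate conditions come from [24]. Xue [20] and Abate et al. [1] prove completeness without regularity requirements on certificates. For reach-avoid properties, Xue and Ong [22] obtain semicontinuous certificates. Xue [21] obtains continuous ones when the transition kernels are uniformly absolutely continuous. That assumption fails for (1) when there are fewer actuators than states, or when a policy saturates. Our use of discounted value functions follows these works. Absorbing sets were identified as the obstacle to infinite-horizon computation by Tkachev and Abate [19]. Theorem 2 supplies a robust absorbing set that captures almost all $\eta$-safe trajectories.

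**Noise and Decidability.** Schilling and Zimmermann [18] prove undecidability for noise-free neural control loops. Perturbing the state restores decidability for robust systems [2,9], limits analog computation [7,13], and makes invariant measures computable [6]. Theorem 4 shows that randomly perturbing every observation has no such effect, even on a compact state space.

**Techniques.** Theorem 2 uses the classical shadowing argument [5] and a noise shift in the spirit of asymptotic coupling [12]. Hyperbolicity also marks the tractable case for linear systems with rounding [3]. The averaging of a nonlinearity by noise is known as dither [23]. Comparing unbounded quantities by competing rare events goes back to Freivalds [11], and Condon and Lipton [8] used it to check counter computations supplied by a prover. Our systems have no input, and must generate and store the computation themselves.

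## 7 Conclusion and Future Work

For linear plants under uniform sensor noise, the spectrum of the plant determines whether safety probabilities can be certified. For hyperbolic plants, NBCs lose nothing beyond the margin at all but finitely many radii. With a mode on the unit circle, such as the integrator of a mechanical model, the problem becomes inapproximable once enough copies are present.

The negative result uses full actuation and a designed controller, and the positive result gives no bound on running time. Nonlinear plants, underactuated non-hyperbolic plants, and the least number of integrators needed for undecidability remain to be studied.

# Appendix

## A Background Results

**Fact 1 (Freedman [10]).** Let $(M_i)_{i\le\nu}$ be a real martingale with $M_0=0$, increments bounded by $b$, and total conditional variance at most $V$. Then $\mathbb P[\max_i|M_i|\ge x]\le2\exp(-x^2/(2V+2bx))$.

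**Fact 2 (Linear forms in logarithms [4]).** If $\lambda$ is algebraic, has modulus one and is not a root of unity, there are $c,\kappa_0>0$ with $|\lambda^j-1|\ge c|j|^{-\kappa_0}$ for all integers $j\ne0$.

**Fact 3 (Derived neighbourhoods [17, Ch. 3]).** A compact rational polyhedron in Euclidean space is the image of a rational piecewise linear retraction of a compact polyhedral neighbourhood.

**Fact 4 (ReLU representation).** A continuous piecewise linear function on a compact polyhedron extends to a surrounding box by triangulation. There it is a maximum of minima of its affine pieces [15]. Hence it is a ReLU network with weights in the field of its data.

## B Supplementary Materials for Sections 2 and 4

### B.1 Proof of Proposition 1

Let $B=[h]$ and let $\tau$ be the exit time from $X$. For a lower certificate, $B=1$ on $S\setminus X$, and either alternative of (L2) gives $PB\le B$ on $X$. So $B(s_{t\wedge\tau})$ is a nonnegative supermartingale, and $\mathbb P[\tau<\infty]\le\mathbb EB(s_0)$.

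For an upper certificate, $B\le\gamma PB$ on $X$. So $\gamma^{t\wedge\tau}B(s_{t\wedge\tau})$ is a submartingale, and $\mathbb EB(s_0)\le\mathbb P[\tau<\infty]+\gamma^t$ for all $t$.

Each condition says that a continuous function is positive on a compact polyhedron. For (L2) this function is
$$\max\big\{h(s)-P[h](s),\ -\max_{\delta\in W_r} h(f(s,\delta))\big\}.$$
These functions depend continuously on $h$ in the uniform norm. For an NBC they are computable and have computable Lipschitz bounds, so a sufficiently fine grid confirms positivity whenever it holds. ∎

### B.2 Proof of Theorem 2

Split $\mathbb R^n=E^s\oplus E^u$ into the stable and unstable subspaces of $A$, with projections $P_s,P_u$. Negative powers of $A$ are taken on $E^u$. Choose $C\ge1$ and $\theta\in(0,1)$ with $\|A^jP_s\|,\|A^{-j}P_u\|\le C\theta^j$ for $j\ge0$. Put $\rho=\min(r_1,\eta)/(2C)$. We repeatedly use the identity
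$$f(s+d,\delta-d)=f(s,\delta)+Ad.\tag{3}$$

Let $\mathcal D=\{e\in E^u:\|e\|\le\rho\}$. Call $x$ *$r$-good* if every trajectory from $x+\mathcal D$ with noise in $W_r$ stays in $X^{\eta/2}$. An $r$-good point is good for all smaller radii. Let $\Sigma$ be the event that the trajectory stays in $X^\eta$ forever.

Call a time $t$ *calm* if
$$\|\delta_j\|\le r-\tfrac{r_1}{2}\theta^{|t-j|}\quad\text{for all }j\ge0.\tag{4}$$
Extend the noise to a two-sided i.i.d. sequence. The event that (4) holds for all $j\in\mathbb Z$ has probability at least $\prod_{j\in\mathbb Z}(1-\theta^{|j|}/2)^n>0$. By the ergodic theorem, calm times almost surely have positive lower density.

**Step 1: almost surely on $\Sigma$, the states at some unbounded sequence of calm times converge to an $r$-good point.**

Let $\tau$ be the exit time from the closed set $X^{\eta/2}$, and let $V(s)=\mathbb P[\tau<\infty\mid s_0=s]$. Let $\bar V(x)$ be the average of $V$ over $x+\mathcal D$. By Fatou's lemma, $V$ and $\bar V$ are lower semicontinuous.

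Let $G_t$ be the event that $s_0,\dots,s_t\in X^\eta$, that (4) holds for $j<t$, and that the ball of radius $C\rho\theta^t$ around $s_0$ lies in $S_0$. Fix $e\in\mathcal D$ and put $d_j=A^{j-t}e$ for $j\le t$. Then $\|d_j\|\le C\rho\theta^{t-j}$. The translation
$$(s_0,\delta_0,\dots,\delta_{t-1})\mapsto(s_0+d_0,\ \delta_0-d_0,\dots,\delta_{t-1}-d_{t-1})$$
preserves volume and maps $G_t$ into $S_0\times W_r^t$. By (3), the translated trajectory stays in $X^{\eta/2}$ up to time $t$ and ends at $s_t+e$. Hence
$$\mathbb E\big(\mathbf 1_{G_t}V(s_t+e)\big)\le\mathbb E\big(\mathbf 1_{\tau>t}V(s_t)\big)=\mathbb P[t<\tau<\infty].$$
Averaging over $e$ gives $\mathbb E(\mathbf 1_{G_t}\bar V(s_t))\to0$. By Fatou's lemma, almost surely
$$\liminf_{\nu\to\infty}\frac1\nu\sum_{t<\nu}\mathbf 1_{G_t}\bar V(s_t)=0 .$$

On $\Sigma$, when $s_0$ is interior to $S_0$, the event $G_t$ holds at every large calm time. These times have positive lower density, so $\bar V(s_t)\to0$ along a sequence of them. Pass to a subsequence with $s_t\to x$.

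By semicontinuity, $\bar V(x)=0$, and then $V=0$ on all of $x+\mathcal D$. If some noise sequence led from $x+\mathcal D$ out of $X^{\eta/2}$, a set of nearby sequences of positive measure would do so too. So $x$ is $r$-good.

**Step 2: the exceptional set and the trap.**

Cover $X$ by at most $\lceil4C\operatorname{diam}(X)/\rho\rceil^n$ closed cubes $X_i$ of diameter $\rho/(4C)$. Let $r_i^*$ be the supremum of the radii $r$ for which $X_i$ contains an $r$-good point, with $\sup\emptyset=0$. Put $\mathcal E=\{r_i^*\}_i$. This gives the stated count with $C_A=8C^2$.

Fix $r\ge r_1$ outside $\mathcal E$. There is $r'>r$ such that every $X_i$ with $r_i^*>r$ contains an $r'$-good point $x_i$. Choose $\kappa>0$ with
$$\frac{2C\kappa}{1-\theta}\le\min\Big(r'-r,\ \frac\eta4,\ \frac\rho2\Big).$$
Let $K$ be the set of endpoints $z_\nu$, $\nu\ge0$, of all sequences
$$z_0\in x_i+\tfrac12\mathcal D,\qquad z_{j+1}=f(z_j,\delta_j)+e_j,\qquad\delta_j\in W_r,\quad\|e_j\|\le\kappa .$$
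Property (a) is immediate. Given such a sequence, put
$$d_j=-\sum_{0\le l<j}A^{j-1-l}P_se_l+\sum_{j\le l<\nu}A^{j-1-l}P_ue_l .$$
Then $d_{j+1}=Ad_j-e_j$, $d_0\in E^u$ and $\|d_j\|\le2C\kappa/(1-\theta)$. By (3), $z_j+d_j$ is an exact trajectory from $x_i+\mathcal D$ with noise in $W_{r'}$. It lies in $X^{\eta/2}$, so $z_\nu\in X^{\eta/4}$. Thus $K\subseteq X^{\eta/4}$.

**Step 3: entering the trap.**

Take a trajectory and a limit point $x\in X_i$ as in Step 1. Then $r\le r_i^*$, so $r<r_i^*$ and $x_i$ is defined. At some calm time $t$, the vector $b=x_i-s_t$ has $\|b\|\le\rho/(2C)$. Hence
$$s_t+P_sb=x_i-P_ub\in x_i+\tfrac12\mathcal D .$$
For $j\ge t$ put $d_j=A^{j-t}P_sb$. By (4), $\delta_j-d_j\in W_r$. By (3), $s_j+d_j$ is an exact trajectory from $x_i+\frac12\mathcal D$ with noise in $W_r$. So $K$ contains the $\kappa$-ball around $s_j+d_j$ for every $j>t$. Since $d_j\to0$, eventually $s_j\in K$. ∎

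### B.3 Proof of Theorem 3

Rational ReLU networks are uniformly dense in the continuous functions on $S$. By Proposition 1, it therefore suffices to construct continuous certificates.

**Lower certificate.** Put $\psi(s)=[\operatorname{dist}(s,\mathbb R^n\setminus K)/\kappa]$ and $\chi(s)=[\operatorname{dist}(s,\mathbb R^n\setminus X)/\eta]$. For $\beta\in(0,1)$, the map $U\mapsto\max(\psi,\beta\chi PU)$ is a contraction on continuous functions $\mathbb R^n\to[0,1]$. Let $U$ be its fixed point. Choose $\beta'\in(\beta,1)$ and $\varepsilon'>0$, and set
$$h=(1+\varepsilon')(1-U/\beta').$$
Note that $[h]\le(1+\varepsilon')(1-U)$.

Since $U=0$ on the closure of $S\setminus X$, (L1) holds. For (L2) there are three cases.

- If $s\in K$, then $U=1$ at every successor by (a), so $h<0$ there.
- If $U(s)=0$, then $h(s)>1\ge P[h](s)$.
- Otherwise $0<U(s)\le\beta PU(s)$, so $P[h](s)\le(1+\varepsilon')(1-U(s)/\beta)<h(s)$.

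Let $\tau$ be the first time with $\psi(s_\tau)=1$. By (a) and (b), it is almost surely finite on $\Sigma$. Since $U\ge\psi$ everywhere and $U\ge\beta PU$ on $X^\eta$, optional stopping gives $\mathbb EU(s_0)\ge\mathbb E(\beta^\tau\mathbf 1_\Sigma)$. The right side tends to $p^\eta$ as $\beta\to1$. The value of $h$ is at least $\mathbb EU(s_0)-\varepsilon'$.

**Upper certificate.** Now put $\psi(s)=[\operatorname{dist}(s,X)/\varepsilon']$. Let $U$ solve $U=\max(\psi,\gamma PU)$, and set $h=U-\varepsilon'$. On $X$ we have $\gamma P[h]\ge U-\gamma\varepsilon'>h$, which is (U). With $\tau$ the exit time from $X$,
$$\mathbb EU(s_0)\ge\mathbb E\big(\gamma^\tau\psi(s_\tau)\mathbf 1_{\tau<\infty}\big).$$
The right side tends to $1-p$ as $\gamma\to1$ and $\varepsilon'\to0$. The value of $h$ is at most $1-\mathbb EU(s_0)+\varepsilon'$. ∎

## C Supplementary Materials for Sections 3 and 5

### C.1 Invariants of the Controller

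**Lemma 3.** For every noise sequence, the registers satisfy $|Q|\le75$ and the state stays in a fixed box. A token that has reached $\ell\ge3$ traverses its edge. Each visit begins with $|y|,|z|\le H/10$ and $|\tau|\le1/4$. During a visit all registers are held, and
$$y_{t+1}=\lambda(y_t+T(g_t))\quad\text{whenever }\|\hat y_t\|\le2H,\tag{5}$$
and likewise for $z$ and $L$.

*Proof.* From $\ell\ge3$ until it reaches the next hub, the position advances by between $3/4$ and $5/4$ per step. So each traversal has a nonempty run of steps with $\sigma=1$, with at most two steps with $0<\sigma<1$ on either side.

Each coordinate of a target's command lies between those of $\lambda\hat Q$ and $\operatorname{clip}_{10}(D)$. Hence a step with $0<\sigma<1$ increases $|Q|$ by at most $15$. A step with $\sigma=1$ and $|Q|\le75$ commands exactly $\operatorname{clip}_{10}(D)$, and so gives $|Q'|\le15$. By induction, $|Q|\le75$. Thus $|T(g)|,|L(g)|\le10^4$, which gives (5). All commands are bounded, so the state is bounded by (2).

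A step with $\sigma=1$ commands both accumulators to $0$. For the next five steps they are below $H/10$. If the position during these steps has $11\le\ell<11.5$, then $Y=Z=\iota=0$ and the vertex is commanded. So the visit begins within five steps of the last step with $\sigma=1$, at a position within $1/4$ of the incoming edge. ∎

### C.2 Velocities

Let $x_*=2-\max\operatorname{Re}\xi\ge1$. The function $\varphi$ is odd, nondecreasing and 1-Lipschitz. It vanishes on $[-x_*,x_*]$ and satisfies $|\varphi(x)-x|\le2$. Put
$$I(Q)=\int_{\mathbb G}|\varphi(\operatorname{Re}\omega Q)|\,d\omega,\qquad\rho(Q)=\max_{\omega\in\mathbb G}\big(|\operatorname{Re}\omega Q|-x_*\big)_+ .$$
A held register with value $\lambda^tQ$ has independent signals $g_t=\operatorname{dz}(\operatorname{Re}(\lambda^tQ+\xi_t))$. They satisfy
$$|g_t|\le\rho(Q),\qquad g_t\operatorname{Re}(\lambda^tQ)\ge|g_t|,\qquad\mathbb E|g_t|=|\varphi(\operatorname{Re}\lambda^tQ)|.\tag{6}$$

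**Lemma 4.** The map $v$ is 1-Lipschitz, $v(0)=0$, and $|v(Q)|\ge|Q|/2-2$. Moreover:

- (a) Every $v^*\in\mathbb F$ with $|v^*|\le1$ equals $v(Q)$ for some $|Q|\le10$.
- (b) If $|Q|\le100$, then $|v(Q)|\le I(Q)\le100|v(Q)|$ and $\rho(Q)\le C|v(Q)|^{2\alpha}$.
- (c) If $|Q|\le100$, then over any $\nu$ consecutive times, the sums $\sum\lambda^{-t}\mathbb Eg_t$ and $\sum\mathbb E|g_t|$ are within $C\rho(Q)$ of $\nu v(Q)$ and $\nu I(Q)$, respectively.

*Proof.* The first two claims are inherited from $\varphi$. We have $\int(\operatorname{Re}\omega Q)^2d\omega\ge|Q|^2/2$, because either $\mathbb F=\mathbb R$ or $\int\omega^2d\omega=0$. Hence
$$\langle v(Q),Q\rangle=\int\operatorname{Re}(\omega Q)\,\varphi(\operatorname{Re}\omega Q)\,d\omega\ \ge\ \max\big(|Q|^2/2-2|Q|,\ I(Q)\big).\tag{7}$$
This gives the third claim.

(a) Let $\Psi'=\varphi$. Then $v$ is the gradient of $\Phi(Q)=\int\Psi(\operatorname{Re}\omega Q)d\omega$. By (7), $\Phi-\langle v^*,\cdot\rangle$ has positive radial derivative on $|Q|=10$. Its minimum on $|Q|\le10$ is therefore interior, and there $v(Q)=v^*$.

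(b) The bounds on $I$ follow from the definitions and (7). Write $\rho=\rho(Q)$. With probability at least $c\rho^{kd}$, the cell's noise is close enough to a maximizing corner of its cube that $\operatorname{Re}\xi$ is within $\rho/4$ of its maximum. So $|\varphi(x)|\ge c\rho^{kd+1}$ when $|x|\ge x_*+\rho/2$. This applies to $x=\operatorname{Re}\omega Q$ for all $\omega\in\mathbb G$ within $\rho/200$ of a maximizer. That set has Haar measure at least $c\rho$, since $O(1/\rho)$ translates of it cover $\mathbb G$. Thus $I(Q)\ge c\rho^{kd+2}$.

(c) If $\lambda$ is a root of unity, the terms are periodic and bounded by $\rho$. Otherwise $\mathbb G$ is the circle and $\rho=(|Q|-x_*)_+$. The variable $\operatorname{Re}\xi$ is a sum of independent uniform variables, at least $k$ of which have range at least $c$. Each averaging gains one derivative, so $\varphi,\varphi',\dots,\varphi^{(k)}$ are $C$-Lipschitz. They vanish on $[-x_*,x_*]$, so they are bounded by $C\rho$ on $[-|Q|,|Q|]$. The same holds for $|\varphi|$.

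The integrands defining $v$ and $I$ therefore have Fourier coefficients at most $C\rho|j|^{-k}$ at frequency $j\neq0$. By Fact 2, any sum of consecutive powers of $\lambda^j$ has modulus at most $2/|\lambda^j-1|\le C|j|^{\kappa_0}$. Summing over $j\ne0$ gives $C\rho$. ∎

**Lemma 5.** Let $a\le a_*$, $|Q|\le100$, $|\beta|\le10$, $|\beta v(Q)|\le200Ha$ and $\nu\le200Ha^{-1-\alpha}$. Fix $t_0$. Except with probability $C\exp(-ca^{-\alpha})$, for all $i\le\nu$,
$$\Big|\sum_{t=t_0}^{t_0+i-1}\beta\lambda^{-t}g_t-i\beta v(Q)\Big|\le\frac1{10},\qquad\Big|\sum_{t=t_0}^{t_0+i-1}|\beta g_t|-i|\beta|I(Q)\Big|\le\frac1{10}.$$

*Proof.* By (6) and Lemma 4(b), each term is bounded by
$$b:=|\beta|\rho(Q)\le C|\beta|^{1-2\alpha}|\beta v(Q)|^{2\alpha}\le Ca^{2\alpha}.$$
By Lemma 4(c), the means of the sums differ from the stated values by at most $Cb\le1/20$. The total variance is at most
$$b\sum\mathbb E|\beta g_t|\le b\,\big(100\nu|\beta v(Q)|+Cb\big)\le Ca^{\alpha}.$$
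Apply Fact 1 to the real and imaginary parts of the centred sums. ∎

### C.3 Proof of Lemma 1

Let the visit begin at time $t_0$. This time is determined by the past and the token's current noise, so the registers' noises from $t_0$ on are fresh.

**Termination.** Since $T(v)\ne0$, the sums $\sum\lambda^{-t}T(g_t)$ diverge almost surely, by Lemma 4(c) and the strong law. By (5), an endless visit would have infinitely many times $t$ with $\|\hat y_t\|>2H$. After such a time, $|y_{t+2}|\ge1.9H$, so $Y=4$ at time $t+2$.

With probability at least $c$, the die has $|\xi_{t+1}|\le\xi_*/100$. Given this and the noise of all other cells, each of $\operatorname{Re}D_{t+2}\ge4$ and $\operatorname{Re}D_{t+2}\le-4$ has probability at least $c$. If $\tau\ge-2$ at time $t+2$, the first event gives $\iota=4\in J$. If $\tau<-2$, then $Z=4$, and the second event gives $\iota=-4\in J$. In both cases the visit ends at the next step. So an endless visit has probability zero.

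**A criterion for the exit.** Define the free sums
$$\tilde y_i=\lambda^{-t_0}y_{t_0}+\sum_{t=t_0}^{t_0+i-1}\lambda^{-t}T(g_t),$$
and $\tilde z_i$ likewise with $L$, as if the registers were held forever. Suppose that
$$|\tilde y_\nu|\ge1.5H\quad\text{and}\quad|\tilde z_i|\le0.9H\ \text{ for all }i\le\nu.\tag{8}$$
By (5), during the visit the accumulators are rotations of the free sums until clipping first acts. So, unless the visit ends earlier, there is a first time with $\|\hat y\|\ge H+1$, and $\|\hat z\|\le H$ up to and including that time.

Throughout this period, $\tau\ge-1/4$ implies $Z=0$ and $\iota=Y\ge0$, and hence $\tau\ge-1/4$ at the next step. So the token cannot exit through $-$. Once $\|\hat y\|\ge H+1$, we have $\iota=4$. Thus (8) forces the exit $+$. Symmetrically, (8) with $y$ and $z$ exchanged forces the exit $-$.

**Case 1: there is no target, or $|v_j|\le200Ha$.** Suppose $|T(v)|\ge4|L(v)|$, and put $\nu=\lceil2H/|T(v)|\rceil$. Lemma 5 applies to each of the at most ten terms. Outside its exceptional events,
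$$|\tilde y_\nu|\ge2H-H/10-1,\qquad|\tilde z_i|\le H/10+H/2+2\quad(i\le\nu).$$
So (8) holds. The case $|L(v)|\ge4|T(v)|$ is symmetric.

**Case 2: $|v_j|>200Ha$.** Then $|L(v)|\ge4|T(v)|$, and we must obtain the exit $-$. Put $\nu=\lceil1/a\rceil$. By Lemma 5, the terms other than the target's contribute at most $9$ to each free sum up to index $\nu$.

Let the target have value $\lambda^tQ$. By continuity, some $Q'$ on the segment from $0$ to $Q$ has $|v(Q')|=200Ha$. Let $g'_t$ be the signals that $Q'$ would produce from the same noise. A nonzero $g'_t$ has the sign of $\operatorname{Re}\lambda^tQ$, so $|g_t|\ge|g_t'|$. By (6), and by Lemma 5 for $Q'$,
$$100\Big|\sum\lambda^{-t}g_t\Big|\ge\Big\langle\sum\lambda^{-t}g_t,\,Q\Big\rangle\ge\sum|g'_t|\ge\nu I(Q')-1\ge200H-1,$$
where the sums run over the first $\nu$ steps. Hence $|\tilde z_\nu|\ge1.5H$, while $|\tilde y_i|\le H/10+9$ for $i\le\nu$. ∎

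### C.4 Proof of Lemma 2

A *round* is the traversal of an edge into the assignment, together with the visit that follows. It starts at a time $t_1$ at which the position has $\ell\in[3,4.25]$. Condition on the history up to and including the noise at $t_1$. Since $|F(v)|\le4a\le1$, Lemma 4(a) gives $Q^*$ with $|Q^*|\le10$ and $v(Q^*)=F(v)$.

Consider the following reference noise at the eight times $t_1+1,\dots,t_1+8$. It is zero outside the die. In the die, $\xi_{t_1+1}=0$, and afterwards
$$\xi_t=\lambda\xi_{t-1}+(\xi_*/100)\lambda^{t+1}Q^* .$$
These values have modulus at most $\xi_*$, so they are attainable. They give $D_t=\lambda^{t+1}Q^*$ for $t\ge t_1+2$.

Under the reference noise, the position at time $t_1+1$ has $\ell\in[3.75,5.5]$, where $\sigma=0$. It then advances by exactly $1$ per step. It reaches $[10.25,11.25)$ at some time $t_2\le t_1+8$. After the first step with $\sigma=1$, the target has value $\lambda^tQ^*$ at time $t$, and this persists up to $t_2$.

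The closed loop is Lipschitz. So for $\epsilon\in(0,1)$, any noise within $c\epsilon$ of the reference leads at time $t_2$ to $\ell>10$ and to a target value within $\epsilon$ of $\lambda^{t_2}Q^*$. Such noise has probability at least $c\epsilon^C$. From $t_2$ on, the target is held for the rest of the round. Take $\epsilon=|T(v)|/4\ge a^2/4$. Since $v$ is 1-Lipschitz, the visit has $|L(v)|\le|T(v)|/4$ with probability at least $ca^C$.

By Lemma 1, every round ends almost surely, and it ends through $+$ with conditional probability at least $ca^C/2$. So the expected number of rounds is at most $Ca^{-C}$. In each round, the conditional probability of exiting through $+$ with $|L(v)|>4|T(v)|$ is at most $C\exp(-ca^{-\alpha})$. The total failure probability is at most $Ca^{-C}\exp(-ca^{-\alpha})$, which is at most $a$ when $a_*$ is small. The other registers are held throughout. ∎

### C.5 Proof of Theorem 4

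Each instruction of $\mathcal M$ either adds $(\Delta_1,\Delta_2)\in\{-1,0,1\}^2$ to the counters, which stay nonnegative, or branches on whether a counter is zero. For a branch, put $\Delta_1=\Delta_2=0$.

Name the registers $\mathsf u,\mathsf w,\mathsf c_1,\mathsf c_2,\mathsf x$, and use the same letters for their velocities. Counter $i$ will be represented by $\mathsf c_i/\mathsf u$. Fix an integer $\Lambda$ with $\Lambda^\alpha\ge16$. Put $\zeta=1/(1000(m+4))$. A small rational $\mu>0$ is chosen below.

**The program.** It starts with four assignments, each with clock $\zeta\mu\mathsf x/400$:
$$\mathsf u:\approx\mu\mathsf x,\qquad\mathsf w:\approx\zeta\mu\mathsf x,\qquad\mathsf c_1:\approx m\mu\mathsf x,\qquad\mathsf c_2:\approx0 .$$
A branch on counter $i$ becomes a test with $T=\mathsf u$ and $L=10\mathsf c_i$, where the exit $+$ means zero. Each addition, and each exit of a test, is implemented by its own copy of the following block.

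| Assignments | Clock |
|---|---|
| $\mathsf x:\approx(\mathsf c_i+\Delta_i\mathsf u)/\Lambda$, then $\mathsf c_i:\approx\mathsf x$, for $i=1,2$ | $\mathsf w/(8\Lambda)$ |
| $\mathsf x:\approx\mathsf u/\Lambda$, then $\mathsf u:\approx\mathsf x$ | $\mathsf w/(8\Lambda)$ |
| $\mathsf x:\approx\mathsf w/(4\Lambda)$ | $\mathsf w/(100\Lambda)$ |
| $\mathsf w:\approx\mathsf x$ | $\mathsf x/100$ |

The block leads to the code of the next instruction, or to HALT. The graph does not depend on $m$ or $\varepsilon$.

**Correctness when no step fails.** Suppose that the conclusions of Lemma 1 for tests, and of Lemma 2 for assignments, have held so far. Initially $1\le|\mathsf x|\le11$, by Lemma 4. After the first four assignments, $|\mathsf w/\mathsf u|\in[\zeta/2,2\zeta]$, and each $\mathsf c_i/\mathsf u$ is within $(m+1)\zeta$ of counter $i$.

A block produces
$$\mathsf u'=\frac{\mathsf u+e}{\Lambda},\qquad\mathsf c_i'=\frac{\mathsf c_i+\Delta_i\mathsf u+e_i}{\Lambda},\qquad\frac{|\mathsf w|}{5\Lambda}\le|\mathsf w'|\le\frac{|\mathsf w|}{3\Lambda},$$
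with $|e|,|e_i|\le|\mathsf w|$. Let $\zeta_j=|\mathsf w/\mathsf u|$ before step $j\ge0$ of the machine. Induction gives, at that moment,
$$\tfrac12\zeta8^{-j}\le\zeta_j\le2\zeta2^{-j},\qquad\tfrac12\mu\Lambda^{-j}\le|\mathsf u|\le20\mu\Lambda^{-j}.\tag{9}$$
If $|\mathsf c_i/\mathsf u|\le m+j+1$, then
$$\Big|\frac{\mathsf c_i'}{\mathsf u'}-\frac{\mathsf c_i}{\mathsf u}-\Delta_i\Big|=\frac{|e_i-(\mathsf c_i/\mathsf u+\Delta_i)e|}{|\mathsf u+e|}\le2\zeta_j(m+j+3).$$
These errors, together with the initial one, sum to at most $9\zeta(m+4)<1/100$. By induction, $\mathsf c_i/\mathsf u$ is within $1/100$ of counter $i$ before every step. At a test, $|L(v)|\le|T(v)|/10$ if the counter is zero, and $|L(v)|\ge9|T(v)|$ otherwise. So the program follows the run of $\mathcal M$.

**The probability of failure.** Put $a_j=200(m+j+2)\mu\Lambda^{-j}$. During step $j$, every term other than a target's has modulus at most $a_j$. By (9), every clock has modulus at least $\zeta\mu(8\Lambda)^{-j}/(2000\Lambda)$. Both bounds also hold for the first four assignments, with $j=0$. Since $\Lambda^\alpha\ge16$, all these vertices are $a_j$-scaled provided that
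$$\mu^\alpha\big(200(m+j+2)\big)^22^{-j}\le\frac{\zeta}{2000\Lambda}\quad\text{for all }j\ge0 .$$
Choose $\mu$ so small that this holds and that $13\sum_ja_j\le\min(\varepsilon,a_*,1)$. Such a $\mu$ is computable from $m$ and $\varepsilon$, because $a_*$ is a fixed constant. All coefficients then lie in $[-10,10]$.

Each step has at most one test and eight assignments. So the probability of any failure is at most $4a_0+9\sum_ja_j\le\varepsilon$.

**The safe region.** Let $X$ be a box that contains the 1-neighbourhood of the box of Lemma 3, intersected with a half-space. The half-space bounds the real part of the first token cell, with a threshold between HALT and all edges that do not enter HALT. Enlarging $\Gamma$ makes this gap as wide as needed.

If no step fails and $\mathcal M$ halts, the token is commanded to HALT, and the state leaves $X$. If no step fails and $\mathcal M$ runs forever, no point inside an edge entering HALT is ever commanded, and the state stays in $X^1$. The system uses $N=11k$ copies of $A_0$. For $A_0=(1)$, all data are rational and $X$ is a box. ∎

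### C.6 Proofs of Theorem 1 and Corollary 1

**1 ⇒ 2.** The plant $A$ is hyperbolic. Enumerate lower NBCs for $X$ and upper NBCs for the safe region $X^\eta$, validating them in parallel by Proposition 1. Stop on finding rationals $q,q'$ with $q'-q\le\varepsilon$, where $q$ is strictly below the value of a validated lower NBC and $q'$ is strictly above the value of a validated upper NBC. Then
$$p^\eta-\varepsilon\le q'-\varepsilon\le q\le p .$$
For $r\notin\mathcal E$, Theorem 3 gives lower values that exceed any number below $p^\eta$. The upper construction of B.3, applied to $X^\eta$, gives values tending to $p^\eta$ at every $r$. So the search stops.

**2 ⇒ 3.** This is immediate.

**3 ⇒ 1.** Suppose that $A_0$ is not hyperbolic. Given $m$, build the system of Theorem 4 with failure probability $1/8$. Run the procedure on all rational $r\in[r_1,r_2]$ in parallel, until one run returns some $q$. If $\mathcal M$ halts on $m$, then $q\le1/8$. Otherwise $q\ge7/8-1/2=3/8$. This decides halting, a contradiction. ∎

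For Corollary 1, apply Theorem 4 to $A_0=(1)$. The inputs $m$ for which "$p>\varepsilon$" is provable at some rational $r\in[r_1,r_2]$ form a recursively enumerable set. By soundness, $\mathcal M$ halts on none of them. The set of all non-halting inputs is not recursively enumerable, so one of them is missed. Its system has the required properties. ∎
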